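# Order-Independent Reservoir Sampling with Proportional Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

We study how to draw $n\ge2$ distinct items from a stream of unknown length under two requirements. Each item is to be included with probability proportional to its weight (capped at one), and the distribution of the sample must not depend on the order of arrival. Either requirement alone can be met with a reservoir of $n$ items. We determine the size of the reservoir needed for both.

If both are to hold exactly, $2n-1$ slots are necessary and sufficient. If the output may differ by $\varepsilon$ in total variation from a distribution meeting both, the number of slots needed is
$$n+\Theta\big(\min\{n,\;n^{1/3}\log^{2/3}(1/\varepsilon)\}\big)$$
for large $n$ and $0<\varepsilon\le1/n$. The cube-root upper bound comes from a one-pass algorithm that draws Sampford's classical design with error $\varepsilon$. It needs only $n+O(\log(n/\varepsilon))$ slots if the final inclusion probabilities are at most $1/2$.

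Slots count stored data items. The two algorithms also keep $O(n)$ and $O(n+\sqrt n\log(n/\varepsilon))$ real numbers, respectively. The lower bounds allow unlimited memory of this kind.

## 1. Introduction

A weighted sample is usually meant to represent each item in proportion to its weight, and not to reflect the order in which the data happen to be stored. In a genetic algorithm, for example, the chance that a solution survives should be proportional to its fitness, and the joint survival of several solutions should not depend on which was produced first. In a survey, the variance of an estimate should not depend on how the register is sorted. When the items are large and can be read only once, one would like to achieve this while storing as few as possible.

The known reservoir algorithms fall into two groups. Algorithm WRS of Kolonko and Wäsch [KW06], and the equivalent algorithm of [ES06], give each item an exponential auxiliary value and keep the $n$ items with the smallest values. The result is independent of the order, and each single draw is proportional to the weights. The inclusion probabilities are not proportional: for $n=2$ and weights $1,1,1,2$, the heavy item is included with probability $0.7$ instead of $0.8$, see [Efr10]. Priority sampling [DLT07] is likewise order-independent but not exactly proportional.

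Chao's procedure [Cha82] and its efficient form VarOpt [CDK+11] have exactly proportional inclusion probabilities and use $n$ slots, but their joint distribution depends on the order. The stream methods of [Til19] and [PJT21] do not aim at order independence either. Off-line, Sampford's design [Sam67] has both properties. Its implementations (see [BTL06]) assume that all inclusion probabilities are known before sampling starts.

We show that no algorithm with $n$ slots has both properties, and we determine how many spare slots are needed. Algorithm PRS (Proportional Reservoir Sampling) stores the $n-1$ heaviest items and runs WRS on the rest. We extract from these $2n-1$ items an exactly proportional sample with the negative dependence properties of VarOpt. No exact algorithm can do with $2n-2$ slots.

Algorithm PRS-S draws Sampford's design up to an error $\varepsilon$ with $O(L+n^{1/3}L^{2/3})$ spare slots, where $L=\log(n/\varepsilon)$. A reservoir that simply allows for the fluctuation of a Poisson sample would need of the order of $\sqrt n$ spare slots. The exponent $1/3$ cannot be improved for any proportional design when $\varepsilon\le1/n$.

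Several ingredients are classical. PRS uses the estimator of Des Raj [Raj56] and pivotal rounding [DT98], [Sri01]. Adjusted weights for WRS samples with known total weight are studied in [CK08], and resampling from adjusted weights in [CDK+11]. PRS-S uses the scores of Pareto sampling [Ros97], whose relation to conditional Poisson and Sampford sampling is described in [BTL06]. Nested couplings of conditional Poisson samples are also known, see [BBKM12]. To our knowledge, the two algorithms, the analysis of Pareto scores under a moving threshold, and the lower bounds are new.

Section 2 defines the problem and states the main theorem. Algorithms PRS and PRS-S are analyzed in Sections 3 and 4. Section 5 contains the lower bounds. Appendix A lists the facts about sums of indicator variables that we use.

## 2. Sampling with Proportional Inclusion Probabilities

### 2.1. Proportional Designs

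Let $D$ be a set of $N$ items with weights $f(i)>0$, and fix $n\ge2$. For $N\le n$ the sample is all of $D$, so assume $N>n$. There is a unique *threshold* $\tau$ such that
$$\pi_i:=\min\{1,f(i)/\tau\}\quad\text{satisfies}\quad\sum_{i\in D}\pi_i=n. \tag{1}$$
Adding items to $D$ increases $\tau$. An item is *certain* if $\pi_i=1$. At most $n-1$ items are certain. We put
$$d:=\sum_{i\in D}\pi_i(1-\pi_i)\in(0,n].$$

A *design* assigns to every unordered data set $D$ a distribution $\mu_D$ on its $n$-element subsets. It is *proportional* if $\mu_D$ includes each item $i$ with probability $\pi_i$.

Let $U$ be the set of items that are not certain, let $n':=\sum_{i\in U}\pi_i$, and let $\lambda_i:=\pi_i/(1-\pi_i)$ for $i\in U$. *Sampford's design* takes all certain items together with an $n'$-element set $S\subset U$, chosen with probability proportional to
$$\prod_{j\in S}\lambda_j\cdot\sum_{i\in S}(1-\pi_i)\;=\;\prod_{j\in S}\lambda_j\cdot\sum_{i\in U\setminus S}\pi_i. \tag{2}$$
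This design is proportional [Sam67].

### 2.2. The Size of the Reservoir

An *algorithm with $m$ slots* reads the items one by one and does not know whether another item will follow. After processing an item it holds at most $m$ items. An item that is not held is lost, and the output must consist of items held at the end. The algorithm may also store numbers, such as weights, indices and auxiliary values. As in [KW06], real arithmetic and uniform random numbers are taken to be exact.

The algorithm *draws the design $\mu$ with error $\varepsilon$* if, for every $D$ and every order of arrival, its output distribution is within total variation distance $\varepsilon$ of $\mu_D$. Let $s(n,\varepsilon)$ be the least $s$ such that some algorithm with $n+s$ slots draws some proportional design with error $\varepsilon$.

**Theorem 2.1.**

*(a) For all $n\ge2$ we have $s(n,0)=n-1$.*

*(b) There are absolute constants $c_1,c_2,n_0>0$ such that for $n\ge n_0$ and $0<\varepsilon\le1/n$,*
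$$c_1\sigma\le s(n,\varepsilon)\le c_2\sigma,\qquad\text{where }\sigma:=\min\{n,\;n^{1/3}\log^{2/3}(1/\varepsilon)\}.$$

The theorem follows from Theorems 3.1, 4.1, 5.1 and 5.2.

## 3. An Exact Algorithm

Algorithm PRS is given in Figure 1. The list `Top` holds the $n-1$ heaviest items, with ties broken by random tags. All other items pass through an instance of WRS, and $W$ is their total weight.

```
ALGORITHM:
Top := empty;  Res := empty;  W := 0
WHILE NOT EOF()
    read item i; draw a uniform tag u(i) and an exp(f(i))-distributed value v(i)
    insert i into Top
    IF |Top| = n THEN
        move the item j with the smallest pair (f(j), u(j)) from Top to Res
        W := W + f(j)
        IF |Res| > n THEN delete the item with the largest v-value from Res
    ENDIF
ENDWHILE
OUTPUT:
the pivotal rounding of the vector x in (3), taken in the order of the tags
```
Figure 1: **Algorithm PRS**

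Items outside `Top` are not certain, so $\tau$ can be computed from `Top` and $W$. If $N\le2n-1$, nothing has been deleted and we put $x:=\pi$. Otherwise let $Y_1,\dots,Y_n$ be the items of `Res` in ascending order of their auxiliary values, and put
$$x_i:=\pi_i\quad(i\in\texttt{Top}),\qquad x_{Y_k}:=\frac{W-\sum_{l<k}f(Y_l)+(n-k)f(Y_k)}{n\tau}\quad(1\le k\le n). \tag{3}$$
All other coordinates of $x$ are zero.

We use the following result on pivotal rounding ([DT98], [Sri01]). Given a vector $x$ with entries in $[0,1]$ and integer sum $n$, it returns in linear time an $n$-element set $S$ such that $\mathbf P(i\in S)=x_i$ and, for every set $A$,
$$\mathbf P(A\subset S)\le\prod_{i\in A}x_i,\qquad\mathbf P(A\cap S=\emptyset)\le\prod_{i\in A}(1-x_i). \tag{4}$$

**Theorem 3.1.** *Algorithm PRS uses $2n-1$ slots, $O(n)$ numbers and time $O(\log n)$ per item. Its output $S$ has $n$ elements, and its distribution does not depend on the order of arrival. Moreover $\mathbf P(i\in S)=\pi_i$ for all $i$, and (4) holds with $\pi$ in place of $x$.*

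*Proof.* The bounds on resources are obtained with two heaps. The final `Top`, `Res` and $W$ are determined by the unordered set of items with their tags and auxiliary values. This gives order independence. The remaining claims are clear for $N\le2n-1$, so let $N\ge2n$.

Condition on the tags, which fixes `Top`. Put $R_1:=D\setminus\texttt{Top}$ and $R_{k+1}:=R_k\setminus\{Y_k\}$. By [KW06, Theorem 3.1], given $Y_1,\dots,Y_{k-1}$, the item $Y_k$ is drawn from $R_k$ with probability proportional to its weight, and hence to $\pi_i$.

We first show $x\le1$. Let $\bar f$ be the largest weight in $R_1$. Then $\bar f\le\min\{f(i),\tau\}$ for each $i\in\texttt{Top}$, so by (1)
$$n\tau=W+\sum_{i\in\texttt{Top}}\min\{f(i),\tau\}\ge W+(n-1)\bar f.$$
The numerator in (3) is nonnegative and at most $W+(n-1)\bar f$. Hence all entries of $x$ lie in $[0,1]$.

Next we pass from $\pi$ to $x$ in $n$ steps. Put $x^{(0)}:=\pi$. In step $k$, remove the amount $\pi_i/n$ from each $i\in R_k$, and add the total removed to $Y_k$. Afterwards each $i\in R_{k+1}$ carries $(1-k/n)\pi_i$, and $Y_k$ carries its value from (3), which never changes again. Thus $x^{(n)}=x$, and every $x^{(k)}$ has entries in $[0,1]$ and sum $n$.

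Let $w$ be the vector removed in step $k$, and let $z:=x^{(k-1)}-w\ge0$. The total $\sum_iw_i$ goes to item $i$ with probability proportional to $w_i$. For any function $\Phi$ that is affine in each coordinate, this gives
$$\mathbf E[\Phi(x^{(k)})\mid Y_1,\dots,Y_{k-1}]=\Phi(z)+\sum_iw_i\,\partial_i\Phi(z).$$
For $\Phi(x)=x_i$ the right side equals $\Phi(z+w)$. For $\Phi(x)=\prod_{i\in A}x_i$ it is at most $\Phi(z+w)$, as one sees by expanding the product. For $\Phi(x)=\prod_{i\in A}(1-x_i)$ the same bound is Weierstrass' product inequality, since $0\le w_i\le1-z_i$.

Hence $\mathbf Ex=\pi$, and both products have expectation at most their value at $\pi$. The claims now follow from the properties of pivotal rounding. □

The states of PRS for two disjoint data sets can be merged without changing the distribution of the sample. Indeed, the items of `Top` for the union lie in the two lists `Top`. An item deleted from one of the lists `Res` is preceded by $n$ items that are outside `Top` in the union as well, so it is not needed.

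## 4. An Algorithm for Sampford's Design

### 4.1. Algorithm PRS-S

Number the items $1,\dots,N$ in order of arrival, and let $\tau_t$ be the threshold of the first $t>n$ items. Item $i$ receives an independent auxiliary value $O_i$ with $\mathbf P(O_i\le z)=z/(1+z)$. Its *score* at time $t\ge i$ is
$$v_i(t):=O_i\cdot\big(1/f(i)-1/\tau_t\big)^+.$$
Scores are nondecreasing in $t$, and their ranking changes as the threshold moves. Figure 2 gives the algorithm with $s\ge2$ spare slots. The summary of the weights, from which $\tau_t$ is computed, is described in Section 4.4.

```
ALGORITHM:
WHILE NOT EOF()
    read item t;  u := Random();  O(t) := u/(1-u)
    insert t into Res and update the summary of the weights
    IF |Res| > n+s THEN delete the item with the largest current score
ENDWHILE
OUTPUT:
IF nothing was deleted THEN draw the sample directly from (2)
ELSE apply Figure 3 to the n+2 items of Res with the smallest final scores
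```
Figure 2: **Algorithm PRS-S**

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/2$ and $L:=\log(n/\varepsilon)$, and let $D$ be a data set with*
$$s\ge c\big(L+\min\{\sqrt{dL},\;nL/d\}\big). \tag{5}$$
*Then, for every order of arrival, the output of PRS-S is within total variation distance $\varepsilon$ of Sampford's design on $D$. The algorithm uses $n+s$ slots and $O(n+s+\sqrt n\,L)$ numbers.*

The minimum in (5) is at most $(\sqrt{dL})^{2/3}(nL/d)^{1/3}=n^{1/3}L^{2/3}$. So $s=O(L+n^{1/3}L^{2/3})$ suffices for all data sets. If all final $\pi_i$ are at most $1/2$, then $d\ge n/2$ and $s=O(L)$ suffices.

The proof occupies the rest of this section. We may assume $N>n+s$.

### 4.2. The Contents of the Reservoir

**Lemma 4.2.** *Under (5), with probability at least $1-\varepsilon/2$, none of the $n+2$ items of $D$ with the smallest final scores is ever deleted.*

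*Proof.* Scale the weights so that $\tau_N=1$. Put $y_t:=1/\tau_t\ge1$ and $b_j:=1/f(j)$. Let $\kappa:=c_0L\ge1$, where the constant $c_0$ is fixed at the end. We say that a statement holds *typically* if it fails with probability at most $e^{-\kappa}$.

*Step 1: Means and variances.* For $j\le t$ and $x>0$ put
$$a_j^t(x):=\mathbf P(v_j(t)\le x)=\frac{x}{x+(b_j-y_t)^+},\qquad p_j^t:=\min\{1,f(j)/\tau_t\}.$$
Let $C_t(x)$ be the number of $j\le t$ with $v_j(t)\le x$, including deleted items. Let $M_t(x)$ be its mean, and put
$$G_t(x):=\sum_{j\le t}a_j^t(x)(1-p_j^t).$$
Direct calculation gives $a_j^t(x)-p_j^t=(1-y_t/x)\,a_j^t(x)(1-p_j^t)$. Therefore
$$m_t(x):=M_t(x)-n=(1-y_t/x)\,G_t(x). \tag{6}$$

With $\beta=(b_j-y_t)^+$, the $j$-th term of $G_t(x)$ is $x\beta/(b_j(x+\beta))$. This is nondecreasing in $\beta$. As a function of $x$ it is nondecreasing and concave, and it tends to $0$ as $x\to0$. Since $G_N(1)=d$, we get
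$$G_t(x)\le G_N(x),\qquad d\min\{1,x\}\le G_N(x)\le d\max\{1,x\}. \tag{7}$$

We have $a(1-a)\le a(1-p)+(p-a)^+$ for $a,p\in[0,1]$, and the nonzero differences $p_j^t-a_j^t(x)$ all have the same sign. Hence
$$\operatorname{Var}C_t(x)\le G_t(x)+(-m_t(x))^+. \tag{8}$$
Apply Bernstein's inequality (14), together with $\sqrt{2\kappa g}\le g/2+\kappa$ for $g=(-m_t(x))^+$. For fixed $t$ and $x$, typically
$$C_t(x)-n<\max\{m_t(x),m_t(x)/2\}+\sqrt{2\kappa G_t(x)}+2\kappa. \tag{9}$$

*Step 2: All times at once.* Let $\theta>0$ be the $(n+2)$-th smallest final score. Suppose that an item with final score at most $\theta$ is deleted at time $t$. Then all $n+s+1$ items at hand, including item $t$, have current score at most $\theta$. If $0\le x'<\theta\le x$, the following event therefore occurs:
$$A(x,x'):=\{\exists\,t:\ v_t(t)\le x,\ \ C_t(x)\ge n+s+1,\ \ C_N(x')\le n+1\}.$$
We claim that if
$$\mathbf P\big(C_t(x)\ge n+s,\ C_N(x')\le n+2\big)\le e^{-\kappa}\quad\text{for every }t, \tag{10}$$
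then
$$\mathbf P(A(x,x'))\le(n^2+2M_N(x))\,e^{-\kappa/2}. \tag{11}$$
Put $Y:=e^{\kappa/2}$, and call $t$ *early* if $y_t>Yx$.

Suppose early times exist, and let $t_0$ be the last one. If $C_t(x)\ge n+2$ at an early time, one of the items counted has $p_j^t\le n/(n+2)$, because the $p_j^t$ sum to $n$. This item has $f(j)<\tau_{t_0}$ and $b_j-y_t=b_j(1-p_j^t)\ge b_j/n$. Hence $O_j\le nxf(j)$. The items $j\le t_0$ with $f(j)<\tau_{t_0}$ have total weight at most $n\tau_{t_0}$. So early times contribute probability at most $n^2x\tau_{t_0}<n^2/Y$.

If $t$ is not early, then $a_t^t(x)\le(1+y_t/x)\,a_t^N(x)\le2Ya_t^N(x)$. The event for time $t$ requires $v_t(t)\le x$. It also requires that the items other than $t$ contribute at least $n+s$ to $C_t(x)$ and at most $n+1$ to $C_N(x')$. The second requirement is independent of $O_t$ and implies the event in (10). Summing over these $t$ gives at most $2YM_N(x)e^{-\kappa}$. This proves (11).

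*Step 3: The case $s\ge2\rho$, where $\rho:=4\sqrt{\kappa d}+8\kappa$.* As $x$ grows from $1$ to $\infty$, the mean $M_N(x)$ grows continuously from $n$ to $N>n+\rho$. Choose $x>1$ with $m_N(x)=\rho$. If $x\ge2$, then $G_N(x)\le2\rho$ by (6). Otherwise $G_N(x)\le2d$ by (7). In both cases
$$\sqrt{2\kappa G_N(x)}\le2\sqrt{\kappa d}+2\sqrt{\kappa\rho}\le\rho-2\kappa.$$
By (8) and (14), typically $C_N(x)>n+\kappa$, and so $\theta\le x$.

By (6) and (7), $m_t(x)\le\rho$ for all $t$. Thus (9) shows that typically $C_t(x)<n+2\rho$, which gives (10) with $x'=0$. The failure probability is at most
$$e^{-\kappa}+(n^2+2n+2\rho)\,e^{-\kappa/2}.$$

*Step 4: The case $d\ge1024\kappa$ and $s\ge c'n\kappa/d$, for a large absolute constant $c'$.* Put $\delta:=8\sqrt{\kappa/d}$, so that $1/n\le\delta\le1/4$. By (6) and (7),
$$m_N(1+\delta)\ge6\sqrt{\kappa d},\qquad m_N(1-\delta)\le-8\sqrt{\kappa d}.$$
By (8) and (14), typically $C_N(1+\delta)>n+4\sqrt{\kappa d}-\kappa>n+1$. By (9), typically $C_N(1-\delta)<n$. So $\theta\in(1-\delta,1+\delta]$ with probability at least $1-2e^{-\kappa}$.

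Cover this interval by at most $n$ consecutive intervals $(x',x]$ of length $1/n$, starting at $1-\delta$. For each of them $x',x\in[1/2,2]$ and $|1-1/x|\le4\delta$. Fix one interval and a time $t$, and put $\gamma:=y_t-1$. We verify (10), writing $G_t$ for $G_t(x)$.

First let $\gamma\ge d/(12n)$. By (6), $m_t(x)\le4\delta G_t-\gamma G_t/2$. Since $G_t\le2d$, we have $4\delta G_t\le32\sqrt{2\kappa G_t}$. By (9), typically
$$C_t(x)-n<33\sqrt{2\kappa G_t}-\gamma G_t/4+2\kappa\le2178\,\kappa/\gamma+2\kappa=O(n\kappa/d).$$
This is less than $s$ if $c'$ is large, so (10) holds.

Now let $\gamma<d/(12n)$. We use that $C_t(x)$ and $C_N(x')$ fluctuate together. Their difference is
$$Z:=C_t(x)-C_N(x')=\sum_{j\le t}\mathbf 1\{v_j(t)\le x,\ v_j(N)>x'\}-\sum_{j>t}\mathbf 1\{v_j(N)\le x'\},$$
a sum of independent terms. The formula for $a_j^t$ gives
$$a_j^N(x)\le2\pi_j,\qquad 0\le a_j^t(x)-a_j^N(x)\le\frac{\gamma}{x}a_j^N(x)\le4\gamma\pi_j,\qquad M_N(x)-M_N(x')\le\frac{M_N(x)}{nx}\le4.$$
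Since $p_j^t\le(1+\gamma)\pi_j$, we also have
$$\sum_{j>t}\pi_j=\sum_{j\le t}(p_j^t-\pi_j)\le\gamma n.$$
It follows that $\operatorname{Var}Z\le6\gamma n+4$, and that
$$0\le G_N-G_t\le\sum_{j>t}a_j^N(x)+\sum_{j\le t}(p_j^t-\pi_j)\le3\gamma n.$$
In particular $G_t\ge d/2-3\gamma n\ge d/4$. By (6) and $\gamma n<d/12$,
$$\mathbf EZ\le(1-1/x)(G_t-G_N)-\gamma G_t/x+4\le12\delta\gamma n-\gamma d/8+4\le28\sqrt{\kappa\gamma n}-\gamma d/8+4.$$
By (14), typically
$$Z<32\sqrt{\kappa\gamma n}-\gamma d/8+8\kappa\le2048\,n\kappa/d+8\kappa.$$
The event in (10) implies $Z\ge s-2$, so (10) again holds if $c'$ is large.

By (11) and $M_N(x)\le2n$, the failure probability in Step 4 is at most $2e^{-\kappa}+n(n^2+4n)e^{-\kappa/2}$.

Choose $c_0$ so that the bounds of Steps 3 and 4 are at most $\varepsilon/2$, and then choose $c$ large. If $d<1024\kappa$, or if the minimum in (5) is $\sqrt{dL}$, then Step 3 applies. Otherwise Step 4 applies. □

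### 4.3. Extracting the Sample

For $B\subset U$, let $\mathrm{CP}(B,k)$ be the conditional Poisson distribution, which gives each $k$-element set $S\subset B$ a probability proportional to $\prod_{j\in S}\lambda_j$. Let $X_j$ be independent indicators with means $\pi_j$, and put
$$Q(B,k):=\mathbf P\Big(\sum_{j\in B}X_j=k\Big).$$
Under $\mathrm{CP}(B,k)$, item $j\in B$ is included with probability $\pi_jQ(B-j,k-1)/Q(B,k)$.

By the second expression in (2), the uncertain part of a Sampford sample can be generated in two stages. First draw $I\in U$ with
$$\mathbf P(I=i)=\frac{\pi_i(1-\pi_i)\,Q(U-i,n')}{\Gamma}, \tag{12}$$
where $\Gamma$ is the normalizing constant. Then draw from $\mathrm{CP}(U-I,n')$. We need only the index and weight of $I$, not the item itself.

Let $J$ be the item with the $(n+2)$-th smallest final score, and let $T$ be the set of the $n'+1$ uncertain items with smaller scores. The certain items have score zero. Figure 3 extracts the sample.

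```
Decide(j):  with probability pi_j * Q(B-j, k-1) / Q(B, k):  add j to S, k := k-1
            in either case:  B := B - j

draw I from (12), independently of the auxiliary values
S := the certain items;  B := U - I;  T := T - I;  k := n'
IF J != I THEN Decide(J)
WHILE |T| > k DO
    remove a uniformly chosen item j from T;  Decide(j)
ENDWHILE
OUTPUT:  the items of S and of T
```
Figure 3: The Final Step of Algorithm PRS-S

**Lemma 4.3.** *Applied to the $n+2$ items of $D$ with the smallest final scores, the procedure of Figure 3 returns a sample with exactly Sampford's distribution.*

*Proof.* With $\tau_N=1$, the odds of the event $v_j(N)\le x$ are $\lambda_jx$. So, given $J$ and its score, $T$ has distribution $\mathrm{CP}(U-J,n'+1)$, whatever that score is. Given $I$, $J$ and $|T-I|$, the set $T-I$ therefore has distribution $\mathrm{CP}(U-I-J,|T-I|)$, and its size is at least $n'$.

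We claim that if the loop starts with $T\sim\mathrm{CP}(B,l)$ and $l\ge k$, then the items it contributes, including the final $T$, have distribution $\mathrm{CP}(B,k)$. We use induction on $l$. The case $l=k$ is clear.

For $l>k$, condition on the chosen item $j$. Then $T-j\sim\mathrm{CP}(B-j,l-1)$. Item $j$ is included with its inclusion probability under $\mathrm{CP}(B,k)$. By induction, the other items have distribution $\mathrm{CP}(B-j,k-1)$ if $j$ is included, and $\mathrm{CP}(B-j,k)$ if not. These are the conditional distributions under $\mathrm{CP}(B,k)$, which proves the claim.

The same argument applies to the call `Decide(J)`. Hence, given $I$, the uncertain part of the output has distribution $\mathrm{CP}(U-I,n')$. □

### 4.4. The Summary of the Weights

It remains to evaluate $Q$ and to draw $I$ without storing all weights. The summary has three parts.

1. A list of the indices and weights of the $4n$ heaviest items. The other items are called *light*. They satisfy $\pi_j<1/4$, and a light item stays light.
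2. The sums of $f(j)^r$ over the light items, for $r=1,\dots,R$, where $R=O(L)$.
3. $K:=\lceil6\sqrt n\log(4/\varepsilon)\rceil$ independent weighted samples of size one from the light items, kept as index and weight only. They are maintained by algorithm WSS of [KW06].

These are $O(n+\sqrt n\,L)$ numbers. The first two parts determine $\tau_t$ at all times.

**Lemma 4.4.** *For a suitable $R=O(L)$, the procedure of Figure 3 can be carried out from this summary with error at most $\varepsilon/2$ in total variation.*

*Proof.* The number $Q(B,k)$ is the coefficient of $z^k$ in $g_B(z):=\prod_{j\in B}(1+\pi_j(z-1))$. Replace each light factor by
$$\exp\Big(\sum_{r=1}^R(-1)^{r-1}\pi_j^r(z-1)^r/r\Big).$$
The resulting entire function depends on the light items of $B$ only through their power sums. These are known, because $B$ arises from $U$ by removing items of known weight.

For $|z|=1$ we have $|g_B(z)|\le1$, and the total error in the exponent is at most $\sum_j\sum_{r>R}(2\pi_j)^r\le4n2^{-R}$, where $j$ runs over light items. Take $R$ so that this is at most $1$. By Cauchy's estimate, every coefficient is then correct up to $\eta:=8n2^{-R}$. We use these coefficients in place of $Q$ and clip the resulting probabilities to $[0,1]$.

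To draw $I$, put $h_i:=\pi_i$ for light items and $h_i:=\pi_i(1-\pi_i)$ for the other items of $U$. Then $\sum_ih_i\le4d/3$. Propose $i$ with probability proportional to $h_i$, using a fresh sample from part 3 whenever a light item is required. Accept with probability $\pi_i(1-\pi_i)Q(U-i,n')/h_i$.

With exact values of $Q$, an accepted proposal has distribution (12). By Lemma A.1,
$$\Gamma\ge d/(4\sqrt n), \tag{13}$$
so each trial succeeds with probability at least $1/(6\sqrt n)$. All $K$ trials fail with probability at most $\varepsilon/4$, and in that case we output any $n$ stored items. The approximation of $Q$ changes each acceptance probability by at most $\eta$.

In a call of `Decide`, it changes the probability by at most $4\eta/Q(B,k)$. This follows by comparing the two quotients if $Q(B,k)\ge2\eta$, and it is trivial otherwise. In the exact procedure, (12) and (13) give
$$\mathbf E\big[1/Q(U-I,n')\big]=d/\Gamma\le4\sqrt n.$$
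A call of `Decide` does not increase the expectation of $1/Q(B,k)$, since its two outcomes contribute at most $\pi_j/Q(B,k)$ and $(1-\pi_j)/Q(B,k)$. There are at most $n+2$ calls.

Couple the exact and the approximate procedure until their first different decision. Such a decision occurs with probability at most $K\eta+16(n+2)\sqrt n\,\eta$, which is at most $\varepsilon/4$ for a suitable $R=O(L)$. □

*Proof of Theorem 4.1.* By Lemma 4.2, with probability at least $1-\varepsilon/2$ the final step receives the $n+2$ items with the smallest final scores in $D$. Now apply Lemmas 4.3 and 4.4. □

## 5. Lower Bounds on the Size of the Reservoir

Both lower bounds rest on the same conflict. If the stream ends now, the reservoir must contain all certain items. If it continues, some of them cease to be certain, and the design may ask for light items that have already passed. In this section there is no restriction on memory for numbers or on running time.

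### 5.1. Exact Sampling

**Theorem 5.1.** *An algorithm that draws a proportional design with error $0$ has at least $2n-1$ slots.*

*Proof.* Let $D$ consist of a set $H$ of $n-1$ items of weight $1$ and of $n^3$ items of weight $1/n$. Under $\mu_D$ the expected number of sampled items from $H$ is $n(n-1)/(n^2+n-1)<1$. So some $n$-element set $S_0$ disjoint from $H$ has positive probability.

Let $S_0\cup H$ arrive first. This data set has threshold $1$, so all of $H$ is certain. Since the stream may end here, the reservoir contains $H$ with probability one. Since the stream may continue with the rest of $D$, the reservoir contains $S_0$ with positive probability. Thus it must be able to hold $2n-1$ items. □

### 5.2. Approximate Sampling

**Theorem 5.2.** *There are absolute constants $c_1,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le1/n$. If an algorithm with $n+s$ slots draws a proportional design with error $\varepsilon$, then*
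$$s\ge c_1\min\{n,\;n^{1/3}\log^{2/3}(1/\varepsilon)\}.$$

*Proof.* Assume first that $n^{1/3}\le s\le n/10^4$. Put $\ell:=\lceil\sqrt{ns}\rceil$. Then $100s\le\ell<n$ and $\ell^2/n\le4s$.

Let $D$ consist of a set $H$ of $n-\ell$ items of weight $1$ and a set $D'$ of $2M$ items of weight $\ell/M$, where $M>\ell$ is large. Its threshold is $(n+\ell)/n$. For $S\sim\mu_D$ put $V:=|S\cap D'|$. Then
$$\mathbf EV=\frac{2\ell n}{n+\ell}\ge2\ell-8s.$$
Let $k:=2\ell-10s$. Since $\mathbf EV\le k+n\,\mathbf P(V\ge k)$, we have
$$\mathbf P(V\ge k)\ge2s/n\ge2n^{-2/3}.$$

Choose a subset $D_1\subset D'$ of size $M$ uniformly at random, independently of $S$. As $M\to\infty$, the number of elements of $D_1$ among $k$ fixed items of $D'$ converges in distribution to $\mathrm{Bin}(k,1/2)$. We have $k/2+7s>\ell+s$, $7s\le k/8$ and $k\ge\sqrt{ns}$. By (15), for large $M$,
$$\mathbf P\big(|S\cap D_1|>\ell+s\ \big|\ V\ge k\big)\ge\tfrac1{16}\exp(-784\,s^{3/2}n^{-1/2}).$$
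Hence there is a fixed set $D_1$ with
$$p:=\mu_D\big(|S\cap D_1|>\ell+s\big)\ge\tfrac18\,n^{-2/3}\exp(-784\,s^{3/2}n^{-1/2}).$$

Let $H\cup D_1$ arrive first. Its threshold is $1$, so all of $H$ is certain. With probability at least $1-\varepsilon$, the reservoir therefore contains $H$ at this moment. It then contains at most $\ell+s$ items of $D_1$.

After the rest of $D$ has arrived, the output thus has more than $\ell+s$ items of $D_1$ with probability at most $\varepsilon$. This forces $p\le2\varepsilon$. Using $\varepsilon\le1/n$, we obtain for large $n$
$$784\,s^{3/2}n^{-1/2}\ge\log(1/\varepsilon)-\tfrac23\log n-\log16\ge\tfrac14\log(1/\varepsilon),$$
which is the required bound.

If $s>n/10^4$, there is nothing to prove. If $s<n^{1/3}$, we may add unused slots and apply the bound to $\lceil n^{1/3}\rceil$ spare slots. For large $n$ this is a contradiction, because $\log(1/\varepsilon)\ge\log n$. □

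For a design with nonpositive correlations, such as Sampford's [BJ12], the condition $\varepsilon\le1/n$ can be relaxed to $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. In that case $\operatorname{Var}V\le2\ell\le4s^2$, so Cantelli's inequality gives $\mathbf P(V\ge k)\ge1/2$, and the factor $n^{-2/3}$ disappears. For arbitrary designs we claim no lower bound when $\varepsilon>1/n$.

*Proof of Theorem 2.1.* Part (a) follows from Theorems 3.1 and 5.1. The lower bound in (b) is Theorem 5.2. For the upper bound, use PRS if $\log(1/\varepsilon)\ge n$. Otherwise $L\le2\log(1/\varepsilon)\le2n$, and PRS-S needs $O(L+n^{1/3}L^{2/3})=O(n^{1/3}\log^{2/3}(1/\varepsilon))$ spare slots. □

## APPENDIX

### A. SUMS OF INDEPENDENT INDICATOR VARIABLES

Let $Z$ be a sum of independent random variables, each confined to an interval of length one. Bernstein's inequality (see [BLM13], Section 2.8) gives, for $\kappa>0$,
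$$\mathbf P\big(Z\ge\mathbf EZ+\sqrt{2\kappa\operatorname{Var}Z}+\kappa\big)\le e^{-\kappa}. \tag{14}$$
The same bound applies to $-Z$. In the other direction, for even $k$ and integer $0\le y\le k/8$, [MV08, Proposition 7.3.2] states that
$$\mathbf P\big(\mathrm{Bin}(k,1/2)\ge k/2+y\big)\ge\tfrac1{15}e^{-16y^2/k}. \tag{15}$$

**Lemma A.1.** *The constant $\Gamma$ in (12) satisfies $\Gamma\ge d/(4\sqrt n)$.*

*Proof.* Put $Z:=\sum_{i\in U}(X_i-\pi_i)$, an integer-valued variable with mean zero. Conditioning the $i$-th term on $X_i$ gives the de Moivre type identity
$$\tfrac12\mathbf E|Z|=\sum_{i\in U}\mathbf E\big[(X_i-\pi_i)\mathbf 1\{Z\ge1\}\big]=\sum_{i\in U}\pi_i(1-\pi_i)\,Q(U-i,n')=\Gamma.$$
We have $\mathbf EZ^2=d$ and $\mathbf EZ^4\le d+3d^2$. Hölder's inequality $\mathbf EZ^2\le(\mathbf E|Z|)^{2/3}(\mathbf EZ^4)^{1/3}$ yields
$$\mathbf E|Z|\ge d/\sqrt{1+3d}\ge d/(2\sqrt n).$$
□
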